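# INNER SEMICONTINUITY AND LOCAL UNIQUENESS OF CRITICAL POINTS OF PERTURBED SECOND-ORDER CONE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a nondegenerate local solution of a second-order cone program, the Aubin property of the critical point map under tilt perturbations is known to force local uniqueness. We show that, under Robinson's constraint qualification and for sufficiently smooth data, neither the Lipschitz rate nor nondegeneracy is needed. At a strict local solution of a program with $C^\infty$ data, inner semicontinuity around the reference point already yields a single-valued continuous localization. At an arbitrary local solution, the Aubin property with any Hölder exponent $\alpha\in(0,1]$ yields a single-valued $\alpha$-Hölder localization, provided the data are $C^k$ with $k\ge 2/\alpha$. Both results hold for any number of cones, and more generally for closed convex constraint sets definable in an o-minimal structure. Examples show that strictness cannot be omitted from the first result, and that the smoothness in the second must grow like $1/\alpha$.

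**Key words.** second-order cone programming, Aubin property, inner semicontinuity, Hölder stability, open mappings

**AMS subject classifications.** 90C31, 90C46, 49J53

## 1. Introduction.

Outrata and Ramírez [1] studied the stability of critical points of the problem

$$
\text{(P)}\qquad \min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad g(x)\in K,
$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are of class $C^2$, and $K$ is a product of second-order cones $\{(s_0,\bar s): s_0\ge\|\bar s\|\}$.

In this paper $K$ may be any nonempty closed convex set that is *definable* in an o-minimal structure on the real field [14]. The reader may read "semialgebraic" for "definable", which already covers all products of second-order and semidefinite cones. The functions $f$ and $g$ are **not** assumed to be definable. We write $\mathbb B(x,r)$ for the open Euclidean ball. A *continuum* is a compact connected set with more than one point.

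As in [1], the object of study is the map

$$
S(\eta):=\{x:\ \eta\in\nabla f(x)+Dg(x)^\top N_K(g(x))\}, \tag{1.1}
$$

which assigns to $\eta$ the critical points of (P) with the tilted objective $f-\langle\eta,\cdot\rangle$.

**Definition 1.1.** A feasible point $x^*$ satisfies *Robinson's constraint qualification* (RCQ) if

$$
N_K(g(x^*))\cap\ker Dg(x^*)^\top=\{0\}.
$$

It is *nondegenerate* if this remains true with $N_K(g(x^*))$ replaced by its linear span.

A local solution satisfying RCQ belongs to $S(0)$, although its multiplier need not be unique.

**Definition 1.2.** Let $x^*\in S(0)$ and $\alpha\in(0,1]$. Around $(0,x^*)$, the map $S$

- is *inner semicontinuous* if, for every $(\eta,x)\in\operatorname{gph}S$ near $(0,x^*)$, one has $\operatorname{dist}(x,S(\eta'))\to0$ as $\eta'\to\eta$;
- has the *Aubin property of order $\alpha$* if there are $\kappa>0$ and neighborhoods $U$ of $x^*$ and $V$ of $0$ such that
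$$
\operatorname{dist}(x,S(\eta'))\le\kappa\|\eta'-\eta\|^\alpha\qquad\text{for all }\eta,\eta'\in V,\ x\in S(\eta)\cap U; \tag{1.2}
$$
- has a *single-valued localization* $s$ if $S(\eta)\cap U=\{s(\eta)\}$ for all $\eta\in V$, for some such $U$ and $V$.

Order $1$ gives the usual Aubin property.

**Definition 1.3.** Problem (P) is *variationally strictly convex* at $x^*\in S(0)$ if there are neighborhoods $U$ of $x^*$ and $V$ of $0$ such that

$$
f(x')>f(x)+\langle\eta,x'-x\rangle \tag{1.3}
$$

for all $\eta\in V$, all $x\in S(\eta)\cap U$ and all feasible $x'\in U\setminus\{x\}$. It has *uniform growth of order $p$* at $x^*$ if, for some $c>0$, (1.3) can be strengthened to

$$
f(x')\ge f(x)+\langle\eta,x'-x\rangle+c\|x'-x\|^p. \tag{1.4}
$$

The first notion is the strict version of Rockafellar's variational convexity [11]. For $p=2$, the second is a neighborhood counterpart of the strong second-order sufficient condition.

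The main theorem of [1], with the proof completed by Opazo, Outrata, and Ramírez [2], concerns a nondegenerate local solution at which at most one cone violates strict complementarity. It states that the Aubin property of $S$, strong regularity, and the strong second-order sufficient condition are then equivalent.

Chen, Chen, Sun, and Zhu [3] removed the restriction on the cones, and semidefinite programs were treated in [4]. Ma and Sun [5] proved that the Aubin property is equivalent to strong regularity for generalized equations over $C^2$-cone reducible sets, without local optimality. Ouyang and Milzarek [6] obtained the equivalence at local minimizers of definable, prox-regular, subdifferentially continuous functions. This is the definable case of a conjecture from [7].

All these results start from a Lipschitz estimate. Inner semicontinuity alone is known to give uniqueness for monotone maps, and for affine variational inequalities over polyhedra [8]. In answer to a question from [8], Lee and Pham [9] showed that for semialgebraic variational inequalities it gives finitely many solutions, but not uniqueness.

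We prove that at local solutions the Lipschitz estimate can be dispensed with.

**Theorem 1.4.** *Let $x^*$ be a local solution of* (P) *satisfying RCQ, where $K$ is closed, convex and definable, and $f,g$ are of class $C^4$. The following are equivalent:*

(i) (P) *is variationally strictly convex at $x^*$.*

(ii) *$S$ has a continuous single-valued localization around $(0,x^*)$.*

(iii) *$S$ is inner semicontinuous around $(0,x^*)$, and no continuum in $S(0)$ contains $x^*$.*

*If $f,g$ are of class $C^r$ with $r=\max\{4,n+2m\}$, these are also equivalent to:*

(iv) *$S$ is inner semicontinuous around $(0,x^*)$, and $x^*$ is a strict local solution.*

With any Hölder rate and enough smoothness, the side conditions in (iii) and (iv) are unnecessary.

**Theorem 1.5.** *Let $x^*$ be a local solution of* (P) *satisfying RCQ, where $K$ is closed, convex and definable. Let $\alpha\in(0,1]$, and let $f,g$ be of class $C^k$ for an integer $k\ge2/\alpha$. The following are equivalent:*

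(i) (P) *has uniform growth of order $1+1/\alpha$ at $x^*$.*

(ii) *$S$ has an $\alpha$-Hölder continuous single-valued localization around $(0,x^*)$.*

(iii) *$S$ has the Aubin property of order $\alpha$ around $(0,x^*)$.*

The case $\alpha=1$, $k=2$ contains the implication from the Aubin property of $S$ to its Lipschitz single-valuedness obtained in [1, 2, 3]. Our contribution is Theorem 1.4 and the range $\alpha<1$, where the coderivative criterion used in [1] and [3] does not apply. The conclusions cannot be upgraded to Lipschitz continuity: minimizing $x^3$ over $x\ge0$ gives $S(\eta)=\{\sqrt{\max(\eta,0)/3}\}$.

The proofs pass to the gradient of a Moreau envelope and use the fact that an open map with discrete fibers and local degree one is locally injective. This strategy is taken from [5, 6]. For definable $f$ and $g$, discreteness follows from openness, as in [9, 6]. For smooth $f$ and $g$ it can fail, and establishing it is the main work here.

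Section 2 shows that the gradient can be approximated to high order by definable maps. Section 3 proves two discreteness lemmas for maps with this property. The second of them is a nonsmooth relative of Church's results on differentiable open maps [12], and it uses Yomdin's method of counting on local Taylor approximations [13]. Section 4 proves the theorems, and section 5 gives the counterexamples.

## 2. Passing to a gradient equation.

In this section $x^*=0$ is a local solution satisfying RCQ, and $f,g$ are of class $C^k$ with $k\ge2$. A family of maps $(F_a)$ is called definable if $(a,u)\mapsto F_a(u)$ is definable, where $a$ ranges over a definable subset of a Euclidean space. Definable families of sets are understood in the same way.

**Definition 2.1.** Let $O\subset\mathbb R^n$ be open. A map $F:O\to\mathbb R^n$ is *approximable of order $\beta$* if there are a definable family of continuous maps $F_a:\mathbb R^n\to\mathbb R^n$ and parameters $a(u)$, $u\in O$, such that

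$$
\sup\{\|F(v)-F_{a(u)}(v)\|:\ u,v\in O,\ \|v-u\|\le\rho\}=o(\rho^\beta)\qquad(\rho\downarrow0).
$$

No regularity of $u\mapsto a(u)$ is required.

**Lemma 2.2.** *There are $\lambda>0$, an open ball $O$ centered at $0$, and a function $\psi:\mathbb R^n\to\mathbb R$ with Lipschitz gradient $F=\nabla\psi$ such that:*

(a) *for $(\eta,x)$ near $(0,0)$, one has $x\in S(\eta)$ if and only if $F(x+\lambda\eta)=\eta$;*

(b) *for $(\eta,x)$ near $(0,0)$ with $x$ feasible, $\psi(x+\lambda\eta)\le f(x)+\frac\lambda2\|\eta\|^2$, with equality if $x\in S(\eta)$;*

(c) *$0$ minimizes $\psi$ on $O$;*

(d) *$F$ is approximable of order $k/2$ on $O$.*

*Proof.* Let $\Pi_K$ be the projection onto $K$ and $d_K$ the distance to $K$. By RCQ and the closedness of $\operatorname{gph}N_K$, there are $c>0$ and a closed ball $B$ centered at $0$ such that

$$
\|Dg(x)^\top y\|\ge c\|y\|\qquad\text{for all }x\in B,\ y\in N_K(\Pi_K(g(x))). \tag{2.1}
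$$

Shrink $B$ so that $0$ minimizes $f$ over the feasible points of $B$. Put

$$
\mu:=\big(1+\max_B\|\nabla f\|\big)/c,\qquad \varphi:=f+\mu\, d_K\circ g .
$$

By the chain rule [15, Theorem 10.6],

$$
\partial\varphi(x)=\nabla f(x)+\mu Dg(x)^\top\partial d_K(g(x)).
$$

If $x\in B$ is infeasible, $\partial d_K(g(x))$ consists of one unit vector in $N_K(\Pi_K(g(x)))$. By (2.1), the element of $\partial\varphi(x)$ then has norm at least $1$. If $x\in B$ is feasible, $\partial d_K(g(x))$ consists of the vectors in $N_K(g(x))$ of norm at most $1$. Moreover, by (2.1), every multiplier in (1.1) has norm at most $\mu$ when $\|\eta\|<1$. Hence

$$
\eta\in\partial\varphi(x)\iff x\in S(\eta)\qquad(x\in B,\ \|\eta\|<1). \tag{2.2}
$$

For a pair $a=(f_a,g_a)$ of polynomial maps of degree at most $k$, let $\varphi_a:=f_a+\mu\,d_K\circ g_a$. The Taylor polynomials of order $k$ of $(f,g)$ at points of $B$ have uniformly bounded coefficients. Also

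$$
d_K(s)=\sup_{\|y\|\le1}\big(\langle y,s\rangle-\sigma_K(y)\big),
$$

where $\sigma_K$ is the support function of $K$. So there is $\gamma>0$ such that $\varphi+\frac\gamma2\|\cdot\|^2$ is convex on $B$, and so is $\varphi_a+\frac\gamma2\|\cdot\|^2$ for each of these Taylor pairs. Let $\mathcal A$ be the definable set of all $a$ with this convexity property.

Set $\lambda:=1/(2\gamma)$ and

$$
\psi(u):=\min_{x\in B}\Big\{\varphi(x)+\frac1{2\lambda}\|x-u\|^2\Big\}. \tag{2.3}
$$

The objective in (2.3) is $\gamma$-strongly convex. Thus its minimizer $P(u)$ is unique and $2$-Lipschitz in $u$, and $\psi$ is differentiable with $F(u)=(u-P(u))/\lambda$. For $x\in\operatorname{int}B$,

$$
P(u)=x\iff (u-x)/\lambda\in\partial\varphi(x). \tag{2.4}
$$

Now (a) and (b) follow from (2.2)–(2.4). In particular $P(0)=0$, $F(0)=0$ and $\psi(0)=f(0)$.

Choose $O$ so that $P(u)\in\operatorname{int}B$ and $\|F(u)\|<1$ on $O$. For $u\in O$ the point $P(u)$ is then feasible, so $\psi(u)\ge f(P(u))\ge f(0)$. This proves (c).

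For $a\in\mathcal A$, define $P_a$ and $F_a$ from $\varphi_a$ in the same way. Then $(F_a)$ is a definable family of continuous maps. Given $u\in O$, let $a=a(u)$ be the Taylor pair at $x=P(u)$. Since $\partial\varphi_a(x)=\partial\varphi(x)$, we have $P_a(u)=x$.

If $\|v-u\|\le\rho$, the points $p=P(v)$ and $q=P_a(v)$ therefore lie within $2\rho$ of $x$. Adding the strong convexity inequalities for the two minimization problems at $v$ gives

$$
\gamma\|p-q\|^2\le(\varphi-\varphi_a)(q)-(\varphi-\varphi_a)(p).
$$

The right-hand side is $o(\rho^k)$ uniformly in $u$, because $d_K$ is $1$-Lipschitz and the $k$th derivatives of $f$ and $g$ are uniformly continuous on $B$. Since $F(v)-F_a(v)=(q-p)/\lambda$, (d) follows. ∎

The next lemma combines two known facts.

- An isolated critical point of a $C^1$ function which is a local minimizer is a zero of the gradient with local Brouwer degree $1$ [17].
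- A continuous open map from an open subset of $\mathbb R^n$ to $\mathbb R^n$ with discrete fibers is injective near every point of local degree $\pm1$. This consequence of the Černavskii–Väisälä theorem is [18, Theorem 1.2]; see also [5, Lemma 2.4].

The passage from an injective gradient to convexity is in the spirit of Ball [19].

**Lemma 2.3.** *If the map $F$ of Lemma 2.2 is open and has discrete fibers on a neighborhood of $0$, then* (P) *is variationally strictly convex at $0$.*

*Proof.* By Lemma 2.2(c) and the two facts above, $F$ is injective on a neighborhood of a closed ball $B'\subset O$ centered at $0$. In particular, $0$ is the only minimizer of $\psi$ on $B'$.

For small $\eta$, every minimizer of $\psi-\langle\eta,\cdot\rangle$ on $B'$ is therefore interior and solves $F(u)=\eta$. If $(\eta,x)\in\operatorname{gph}S$ is near $(0,0)$, Lemma 2.2(a) shows that $x+\lambda\eta$ is the only such minimizer. For feasible $x'\ne x$ near $0$, Lemma 2.2(b) now gives

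$$
f(x')+\tfrac\lambda2\|\eta\|^2\ge\psi(x'+\lambda\eta)>\psi(x+\lambda\eta)+\langle\eta,x'-x\rangle=f(x)+\tfrac\lambda2\|\eta\|^2+\langle\eta,x'-x\rangle .
$$

This is (1.3). ∎

## 3. Counting the solutions.

We use the following standard properties of definable sets [14].

- Every nonempty definable set $A$ satisfies $\dim(\overline A\setminus A)<\dim A$. It can be triangulated, and for each finite $r$ it is a finite union of $C^r$ submanifolds.
- In a definable family of sets, the number of connected components is bounded.
- (Hardt triviality.) If $h:A\to\mathbb R^q$ is continuous and definable, then $\mathbb R^q$ has a finite partition into definable sets $T$ over each of which $h$ is trivial. That is, $h^{-1}(T)$ is definably homeomorphic to a product $T\times X$ in such a way that $h$ becomes the projection.

The first auxiliary lemma deals with a Hölder rate.

**Lemma 3.1.** *Let $\beta\ge1$ be rational, let $F:O\to\mathbb R^n$ be continuous and approximable of order $\beta$, and let $u_0\in O$. Suppose that*

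$$
\operatorname{dist}(u,F^{-1}(\eta))\le\kappa\|\eta-F(u)\|^{1/\beta} \tag{3.1}
$$

*for all $(u,\eta)$ near $(u_0,F(u_0))$. Then $u_0$ is isolated in $F^{-1}(F(u_0))$.*

*Proof.* We may assume that $u_0=0$ and $F(0)=0$. There is a definable map $\widetilde F$ with $F(u)-\widetilde F(u)=o(\|u\|^\beta)$. Let $\Gamma\subset\mathbb R^n\times\mathbb R^n$ be the set of all limits

$$
(w,\zeta)=\lim_{j\to\infty}\big(u_j/\rho_j,\ F(u_j)/\rho_j^\beta\big),\qquad \rho_j>0,\ \rho_j\to0. \tag{3.2}
$$

Since $u_j=O(\rho_j)$ in (3.2), replacing $F$ by $\widetilde F$ does not change $\Gamma$. Thus $\{0\}\times\Gamma$ is the slice $\rho=0$ of the closure of

$$
A:=\{(\rho,w,\widetilde F(\rho w)/\rho^\beta):\ \rho>0,\ w\in\mathbb R^n\}.
$$

The set $A$ is definable, has dimension $n+1$, and is disjoint from that slice. So $\Gamma$ is definable and $\dim\Gamma\le n$. It follows that, for some integer $M$, the set $\Gamma(\zeta):=\{w:(w,\zeta)\in\Gamma\}$ has at most $M$ points for all $\zeta$ in a dense subset of $\mathbb R^n$.

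Let $w\in\Gamma(0)$ be obtained as in (3.2), and let $\zeta\in\mathbb R^n$. Apply (3.1) to $u_j$ and $\eta=\rho_j^\beta\zeta$, divide by $\rho_j$, and pass to a subsequence. This yields $w'\in\Gamma(\zeta)$ with $\|w'-w\|\le\kappa\|\zeta\|^{1/\beta}$. Taking $\zeta$ small and in the dense set, we conclude that $\Gamma(0)$ has at most $M$ points.

Suppose that $F(u_j)=0$ with $0\ne u_j\to0$. We may assume that $u_j/\|u_j\|\to w$. Choosing $\rho_j=\|u_j\|/t$ shows that $tw\in\Gamma(0)$ for every $t>0$, a contradiction. ∎

Without a rate there is no scaling to exploit. Instead we estimate the exceptional values of the approximations. Let $h$ be a continuous map from an open subset of $\mathbb R^n$ to $\mathbb R^q$, where $q\in\{n-1,n\}$. Call $u$ a *regular point* of $h$ if an open neighborhood of $u$ is homeomorphic to $D\times(-1,1)^{n-q}$, with $D\subset\mathbb R^q$ open, in such a way that $h$ becomes the projection onto $D$. For $q=n$ this means that $h$ is a local homeomorphism at $u$.

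The following estimate is of the type developed in [13]. We include its proof.

**Lemma 3.2.** *Let $n\ge2$ and $q\in\{n-1,n\}$. Let $h_b:Q_b\to\mathbb R^q$ be a definable family of continuous maps on open cubes $Q_b\subset\mathbb R^n$. There is a constant $C$ such that, whenever $\operatorname{diam}h_b(Q_b)\le R$ and $0<\varepsilon\le R$, the $\varepsilon$-neighborhood of the image of the nonregular points of $h_b$ has volume at most $C\varepsilon R^{q-1}$.*

*Proof.* Apply Hardt triviality to the projection $(b,h_b(u),u)\mapsto(b,h_b(u))$. For fixed $b$, the slices of the resulting partition form a finite partition of $\mathbb R^q$. Let $E_b$ be the union of their boundaries, intersected with the closure of $h_b(Q_b)$. Then $(E_b)$ is a definable family of closed sets of dimension less than $q$.

Suppose that $h_b(u)\notin E_b$. Then $h_b$ is trivial over a ball $D$ around $h_b(u)$, so the open set $h_b^{-1}(D)\subset\mathbb R^n$ has the form $D\times X$ with $\dim X=n-q$. If $q=n$, then $X$ is finite and $u$ is regular. If $q=n-1$, every point of $X$ has a neighborhood homephorphic to a star with $j$ legs, for some $j\ge 0$. Since $D\times X$ is an $n$-manifold, its local homology forces $j=2$, and again $u$ is regular.

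It remains to show that $E_b$ meets $O((R/\varepsilon)^{q-1})$ cubes of some grid of mesh $\varepsilon$. Since $E_b$ is a null set, we can choose the grid with no vertex in $E_b$.

In each closed cube meeting $E_b$, take a face of least dimension $j\ge1$ that meets $E_b$. The relative interior of this face contains a whole component of $E_b\cap L$, where $L$ is the affine hull of the face. Only $O((R/\varepsilon)^{q-j})$ grid planes $L$ of dimension $j$ meet $E_b$. The number of components of $E_b\cap L$ is bounded independently of $b$ and $L$, and each face belongs to at most $2^q$ cubes. Summing over $j\ge1$ gives the bound. ∎

The next lemma is the key to Theorem 1.4.

**Lemma 3.3.** *Let $n\ge2$, and let $F:O\to\mathbb R^n$ be Lipschitz, open, and approximable of order $2$. Let $\Omega$ be a bounded open set with $\overline\Omega\subset O$, and let $W$ be an open ball disjoint from $F(\partial\Omega)$. Then*

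$$
\nu(y):=\#\big(F^{-1}(y)\cap\Omega\big)
$$

*is bounded on $W$.*

*Proof.* Since $F$ is open, $\nu$ is lower semicontinuous. By Rademacher's theorem, the area formula and Lebesgue's density theorem [16], almost every $y\in W$ has the following properties:

- $\nu(y)<\infty$, and $F$ has a nonsingular derivative at each point of $F^{-1}(y)\cap\Omega$;
- the set $\{\nu=\nu(y)\}$ has positive measure in every ball around $y$.

We show that $\nu(y)\le\nu(y')$ for any two such points $y\ne y'$. Then $\nu$ equals a finite constant almost everywhere in $W$, and by lower semicontinuity it nowhere exceeds this constant.

Choose orthonormal coordinates $\mathbb R^{n-1}\times\mathbb R$ in the target space so that $y'-y$ points along the positive last axis. Let $\pi$ be the projection onto $\mathbb R^{n-1}$. Around the points of $F^{-1}(y)\cap\Omega$ choose disjoint closed balls in $\Omega$, on each of which $F$ has degree $\pm1$ over $y$.

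Fix $\delta\in(0,\|y'-y\|)$ such that $\|F-y\|\ge2\delta$ on the boundaries of these balls and the $2\delta$-neighborhood of $[y,y']$ lies in $W$. By homotopy invariance of the degree,

$$
\#\big(H^{-1}(\xi)\cap\Omega\big)\ge\nu(y) \tag{3.3}
$$

whenever $\|\xi-y\|<\delta$ and $H$ is continuous with $\|H-F\|<\delta$ on $\overline\Omega$.

*Step 1: a global approximation.* For small $\rho>0$ and $z\in\rho\mathbb Z^n$, put

$$
Q_z:=z+(-\rho,\rho)^n,\qquad \chi_z(u):=\prod_{i=1}^n\max\{0,\,1-|u_i-z_i|/\rho\}.
$$

The functions $\chi_z$ form a partition of unity. On the union of the $O(\rho^{-n})$ cubes $Q_z$ that meet $\overline\Omega$, define

$$
H:=\sum_z\chi_zF_{a(z)}.
$$

On this union $H$ is continuous and $\|H-F\|<\varepsilon$, where $\varepsilon=\varepsilon(\rho)=o(\rho^2)$. In particular, $\operatorname{diam}H(Q_z)=O(\rho)$. All restrictions $H|_{Q_z}$ belong to a single definable family, whose parameters are $\rho$, $z$ and $3^n$ values of $a$. The same holds for $\pi H|_{Q_z}$.

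Let $\Delta\subset\mathbb R^n$ be the image under $H$ of its nonregular points in $\Omega$. Define $\Delta'\subset\mathbb R^{n-1}$ in the same way for $\pi H$. By Lemma 3.2, the $3\varepsilon$-neighborhoods of $\Delta$ and $\Delta'$ have volumes

$$
O(\rho^{-n}\varepsilon\rho^{n-1})=o(1)\qquad\text{and}\qquad O(\rho^{-n}\varepsilon\rho^{n-2})=o(1)
$$

in $\mathbb R^n$ and $\mathbb R^{n-1}$, respectively.

The set of $w\in\mathbb B(0,\delta)$ with $\nu(y'+w)=\nu(y')$ has positive measure and does not depend on $\rho$. We can therefore fix $\rho$ and $w\in\mathbb B(0,\delta)$ such that $4\varepsilon<\delta$ and the points

$$
\xi:=y+w=(p,t_0),\qquad \xi':=y'+w=(p,t_1)
$$

satisfy

$$
\nu(\xi')=\nu(y'),\qquad \big(\mathbb B(\xi,2\varepsilon)\cup\mathbb B(\xi',2\varepsilon)\big)\cap\Delta=\emptyset,\qquad \mathbb B(p,\varepsilon)\cap\Delta'=\emptyset. \tag{3.4}
$$

Note that $H(\partial\Omega)$ misses the $2\varepsilon$-neighborhood of $[\xi,\xi']$.

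*Step 2: the sheets at the two ends.* Over each of the disjoint balls $\mathbb B(\xi,2\varepsilon)$ and $\mathbb B(\xi',2\varepsilon)$, the map $H|_\Omega$ is a proper local homeomorphism, hence a trivial finite covering. Denote the sheets by $V_1,\dots,V_M$ and $V_1',\dots,V'_{M'}$.

Every $V_i$ contains a solution of $F(u)=\xi$. Indeed, the map

$$
\zeta\mapsto\xi+\zeta-F\big((H|_{V_i})^{-1}(\zeta)\big)
$$

sends the closed ball of radius $\varepsilon$ around $\xi$ into itself, so it has a fixed point. Likewise, every $V_j'$ contains a solution of $F(u)=\xi'$. Together with (3.3) and (3.4), this gives

$$
\nu(y)\le M,\qquad M'\le\nu(\xi')=\nu(y').
$$

It remains to prove that $M\le M'$.

*Step 3: the tube joining the ends.* Put

$$
D:=\mathbb B(p,\varepsilon),\qquad I:=[t_0-\varepsilon,t_1+\varepsilon],\qquad Y:=\Omega\cap H^{-1}(D\times I).
$$

The map $\pi H:Y\to D$ is proper. By (3.4), near each point of $Y$ it is equivalent to a projection $D'\times J\to D'$, where $J$ is an interval. At points over $D\times\partial I$ the interval is half-open, and the chart is given by $H$ itself. Hence each fiber $Y_s:=Y\cap(\pi H)^{-1}(s)$ is a compact one-dimensional manifold with boundary. The fiber $Y_p$ has one boundary point in each $V_i$ and one in each $V_j'$.

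We claim that $Y$ is a finite disjoint union of relatively open and closed *pieces*, each of which meets $Y_p$ in a single component of $Y_p$.

Fix $s\in D$. Cover each component of $Y_s$ by finitely many product charts centered on it, so small that charts of different components are disjoint. By properness, these charts cover $Y_{s'}$ for all $s'$ near $s$. If the slices of two charts over $s$ intersect, then so do their slices over all nearby $s'$, because $\pi H$ is open on $Y$. Thus the charts belonging to one component of $Y_s$ cut out exactly one component of $Y_{s'}$.

Consequently, collapsing each component of each fiber to a point turns $Y$ into a finite covering space of $D$. This covering is trivial because $D$ is a ball. The preimages of its sheets are the required pieces.

*Step 4: using the openness of $F$.* The set $X:=\Omega\cap F^{-1}([\xi,\xi'])$ is compact, and $X\subset Y$ because $\|H-F\|<\varepsilon$. The restriction $F:X\to[\xi,\xi']$ is open. Each of the sets $V_i\cap Y$ and $V_j'\cap Y$ is homeomorphic to a convex set, so it lies in a single piece.

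Let $Y^i$ be the piece containing $V_i\cap Y$. The set $F(X\cap Y^i)$ is open and closed in $[\xi,\xi']$, and it contains $\xi$ by Step 2. Hence it contains $\xi'$. A point of $Y^i$ at which $F=\xi'$ lies in some sheet $V'_{j(i)}$, and so $V'_{j(i)}\cap Y\subset Y^i$.

The connected one-dimensional manifold $Y^i\cap Y_p$ has at most two boundary points. One lies in $V_i$ and another in $V'_{j(i)}$. Therefore $Y^i$ contains no set $V_l\cap Y$ with $l\neq i$. It follows that $i\mapsto j(i)$ is injective, and $M\le M'$. ∎

## 4. Removing the Lipschitz rate.

We again take $x^*=0$ and use the notation of Lemma 2.2. By part (a) of that lemma, the linear isomorphism

$$
(\eta,x)\mapsto(\eta,x+\lambda\eta) \tag{4.1}
$$

identifies $\operatorname{gph}S$ with $\operatorname{gph}F^{-1}$ near the origin. In particular, $S(0)$ and $F^{-1}(0)$ coincide near $0$. Also, if $S$ is inner semicontinuous around $(0,0)$, then $F$ is open on a neighborhood of $0$.

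*Proof of Theorem 1.4.* (i)⇒(ii). Adding two instances of (1.3) shows that $S(\eta)\cap U$ has at most one point for $\eta\in V$. Let $U_0\subset U$ be a closed ball centered at $0$ whose feasible points all satisfy RCQ. By (1.3), $0$ is the only minimizer of $f$ over the feasible part of $U_0$.

For small $\eta$, the minimizers of $f-\langle\eta,\cdot\rangle$ over this compact set therefore lie in $\operatorname{int}U_0$, and hence in $S(\eta)$. So $S(\eta)\cap U=\{s(\eta)\}$, where $s(\eta)$ is the unique minimizer. Compactness and uniqueness imply that $s$ is continuous.

(ii)⇒(iii) is immediate.

(iii)⇒(i). Shrink $O$ so that $F$ is open on $O$ and $F^{-1}(0)\cap O\subset S(0)$. If $n=1$, then $F$ is strictly monotone on $O$, and Lemma 2.3 applies. Let $n\ge2$.

Let $Z$ be the set of zeros of $F$ in a closed ball $B'\subset O$ centered at $0$. By (iii), the component of $0$ in $Z$ is $\{0\}$. In a compact metric space, a component is the intersection of the open-and-closed sets containing it. So there is a relatively open and closed set $Z_0\subset Z$ which contains $0$ and misses $\partial B'$.

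The set $\Omega$ of points at distance less than $\tau$ from $Z_0$ satisfies $\overline\Omega\subset O$ and $0\notin F(\partial\Omega)$ when $\tau>0$ is small. Choose an open ball $W$ around $0$ that misses $F(\partial\Omega)$.

By Lemma 2.2(d) with $k=4$, the map $F$ is approximable of order $2$. Lemma 3.3 shows that $F$ has finite fibers on the neighborhood $\Omega\cap F^{-1}(W)$ of $0$. Now Lemma 2.3 gives (i).

Finally, suppose that the data are of class $C^r$. Condition (i) implies both (ii) and strict local optimality, so it implies (iv).

To prove (iv)⇒(iii), write $K$ as a finite union of $C^r$ submanifolds $K_i$. Let $x\in S(0)$ have a multiplier $y\in N_K(g(x))$, and let $g(x)\in K_i$. Then $y$ is orthogonal to the tangent space of $K_i$ at $g(x)$. Thus $(x,y,g(x))$ is a critical point, with value $f(x)$, of the $C^r$ function

$$
(x,y,z)\mapsto f(x)+\langle y,g(x)-z\rangle\qquad\text{on }\mathbb R^n\times\mathbb R^m\times K_i .
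$$

Since $r\ge n+2m$, Sard's theorem shows that $f(S(0))$ has measure zero. Hence $f$ is constant on every connected subset of $S(0)$. A continuum in $S(0)$ through $0$ would therefore contain feasible points $x\ne0$ arbitrarily close to $0$ with $f(x)=f(0)$. This is impossible at a strict local solution. ∎

*Proof of Theorem 1.5.* (i)⇒(ii). The proof of (i)⇒(ii) in Theorem 1.4 did not use $C^4$ smoothness, so $S$ has a single-valued localization $s$. Adding two instances of (1.4) gives

$$
2c\|s(\eta)-s(\eta')\|^{1+1/\alpha}\le\|\eta-\eta'\|\,\|s(\eta)-s(\eta')\|.
$$

Hence $s$ is $\alpha$-Hölder continuous.

(ii)⇒(iii) is immediate.

(iii)⇒(i). Since $2/k\le\alpha\le1$, (1.2) and (4.1) give

$$
\operatorname{dist}(u,F^{-1}(\eta))\le(\kappa+\lambda)\|\eta-F(u)\|^{2/k}
$$

for all $(u,\eta)$ near $(0,0)$. Thus $F$ is open near $0$. By Lemma 2.2(d), Lemma 3.1 applies with $\beta=k/2$ at every $u_0$ near $0$, so the fibers of $F$ are discrete there.

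Lemma 2.3 yields (1.3), and hence a continuous single-valued localization $s$. By (1.2), $\|s(\eta)-s(\eta')\|\le\kappa\|\eta-\eta'\|^\alpha$ for $\eta,\eta'$ near $0$.

The remaining step is a standard argument; see [10] for relations of this kind between Hölder stability and growth. Let $\eta$ be small, let $x=s(\eta)$, and let $x'\ne x$ be feasible and near $0$. Put

$$
d:=x'-x,\qquad \tau:=\Big(\frac{\|d\|}{2\kappa}\Big)^{1/\alpha},\qquad \zeta:=\eta+\tau\frac d{\|d\|},\qquad x'':=s(\zeta).
$$

Then $\|x''-x\|\le\|d\|/2$. By (1.3),

$$
f(x')\ge f(x'')+\langle\zeta,x'-x''\rangle,\qquad f(x'')\ge f(x)+\langle\eta,x''-x\rangle .
$$

Adding these inequalities, we obtain

$$
f(x')-f(x)-\langle\eta,d\rangle\ge\langle\zeta-\eta,x'-x''\rangle\ge\tfrac12\tau\|d\|=\tfrac12(2\kappa)^{-1/\alpha}\|d\|^{1+1/\alpha}.
$$

This is (1.4) with $p=1+1/\alpha$. ∎

## 5. Testing the assumptions.

In this section $n=2$ and $g$ is constant, with value in the interior of a second-order cone $K$. Every point is then nondegenerate, and $S=(\nabla f)^{-1}$.

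The familiar monkey saddle shows that local optimality is needed. For $f(x)=\operatorname{Re}(x_1+\mathrm ix_2)^3$, the map $S$ has the Aubin property of order $1/2$ and $S(0)=\{0\}$, but $S(\eta)$ has two points for every $\eta\neq0$. The next result concerns local solutions.

**Proposition 5.1.** *In each of the following cases there is a function $f$ for which $0$ is a local solution and $S(0)$ contains a line through $0$:*

(a) *$f$ is of class $C^\infty$, and $S$ is inner semicontinuous around $(0,0)$;*

(b) *$k\ge2$ is a given integer, $f$ is of class $C^k$, and $S$ has the Aubin property of order $1/(6k+4)$ around $(0,0)$.*

*Proof.* Write $x=(s,t)$ and $\theta(t):=t^{-2}$. In case (a) let $A(t):=e^{-1/|t|}$. In case (b) let $A(t):=|t|^p$ with $p:=3k+1$. Define

$$
f(s,t):=A(t)\big(3+e^s\cos\theta(t)\big)\quad(t\ne0),\qquad f(s,0):=0.
$$

The derivatives of order $j$ are $O(A(t)|t|^{-3j})$ as $t\to0$, locally uniformly in $s$. So $f$ has the stated smoothness, and $\nabla f=0$ on the axis $t=0$. Since $f\ge0$ for $|s|\le1$, the origin is a local solution.

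*Off the axis.* As $f$ is even in $t$, it suffices to consider small $t>0$ and $|s|\le1$. Put $b(t):=t^3A'(t)/(2A(t))$, so that $b(t)=O(t)$. Then

$$
f_s=Ae^s\cos\theta,\qquad f_t=2At^{-3}\big[e^s\sin\theta+b\,(3+e^s\cos\theta)\big], \tag{5.1}
$$

and

$$
f_{ss}=Ae^s\cos\theta,\quad f_{st}=2At^{-3}\big(e^s\sin\theta+O(t)\big),\quad f_{tt}=-4At^{-6}\big(e^s\cos\theta+O(t)\big).
$$

Hence $\det\nabla^2f=-4A^2t^{-6}(e^{2s}+O(t))\ne0$, and

$$
\|(\nabla^2f(s,t))^{-1}\|\le C/A(t). \tag{5.2}
$$

In particular, $\nabla f$ is a local diffeomorphism at all points near $0$ that are off the axis.

*On the axis.* We claim that there is $C>0$ such that, for $|s_0|\le1/2$ and all small $\tau>0$,

$$
\nabla f\big(\mathbb B((s_0,0),C\tau)\big)\supset\mathbb B\big(0,A(\tau)/10\big). \tag{5.3}
$$

Let $0<\|\eta\|<A(\tau)/10$. By (5.1), for $t>0$ the equation $\nabla f(s,t)=\eta$ is equivalent to

$$
e^{s+\mathrm i\theta(t)}=Z(t):=\frac{\eta_1}{A(t)}+\mathrm i\Big[\frac{\eta_2t^3}{2A(t)}-b(t)\Big(3+\frac{\eta_1}{A(t)}\Big)\Big].
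$$

We have $|Z(\tau)|<e^{-1/2}$, while $|Z(t)|\to\infty$ as $t\downarrow0$. So $|Z(t_1)|=e^{s_0}$ for some $t_1\in(0,\tau)$. At $t_1$, both $\eta_1/A$ and $\eta_2t^3/A$ are bounded independently of $\eta$, $s_0$ and $\tau$.

On the interval $[t_1,t_1+5t_1^3]$, the functions $A$ and $t^3$ change by factors $1+O(t_1)$. Thus $Z(t)=Z(t_1)+O(t_1)$ there, and a continuous argument of $Z$ varies by $O(t_1)$. Meanwhile $\theta$ decreases by $10+o(1)>3\pi$. Hence some $t$ in this interval satisfies $\theta(t)\equiv\arg Z(t)\pmod{2\pi}$. With $s:=\log|Z(t)|=s_0+O(\tau)$ we get $\nabla f(s,t)=\eta$, which proves (5.3).

Thus $\nabla f$ is open near $0$, and (a) follows.

*The rate in case* (b). Let $x=(s,t)$ be near $0$ and let $\tau>0$ be small.

If $|t|\le\tau^2$, then $\|\nabla f(x)\|=O(\tau^{2p-6})=O(\tau^{p+1})$, because $p\ge7$. By (5.3), the image of $\mathbb B(x,(C+1)\tau)$ contains $\mathbb B(\nabla f(x),\tau^p/20)$.

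If $|t|>\tau^2$, then (5.2) gives $\|(\nabla^2f)^{-1}\|=O(\tau^{-2p})$ on $\mathbb B(x,\tau^2/2)$. Continuing the local inverse of $\nabla f$ along segments shows that the image of this ball contains $\mathbb B(\nabla f(x),c\tau^{2p+2})$, with $c>0$ independent of $x$ and $\tau$.

These two inclusions give (1.2) with $\alpha=1/(2p+2)=1/(6k+4)$. ∎

Part (a) shows that the side conditions in Theorem 1.4(iii) and (iv) cannot be deleted, even for nondegenerate problems with $C^\infty$ data. Part (b) shows that the smoothness required in Theorem 1.5 has the correct order $1/\alpha$. We do not claim that the constant $2$ in $k\ge2/\alpha$, or the smoothness orders in Theorem 1.4, are optimal.
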